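# Tight Error Floors for Constant-Step Byzantine Federated Local SGD under $2f$-Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated local SGD with $N$ agents, $f$ of them Byzantine. In each round, every non-faulty agent takes $T$ local steps of constant size $\alpha\le 1/L$. The non-faulty costs are convex, $L$-smooth and $2f$-redundant, their average is $\mu$-strongly convex, and the gradient noise has variance at most $\sigma^2$. Gupta, Doan and Vaidya proposed the *comparative elimination* (CE) filter for this setting. We ask how much a better analysis, or a better coordinator, could gain.

Our main result is a lower bound. If $T\ge2$ and $L/\mu\ge128$, every deterministic coordinator has worst-case mean-square error $\Omega\big(\frac{\sigma^2\alpha}{\mu}\min\{1,\alpha LT\}\big)$ after any number of rounds. An extension of a known argument adds the term $\frac{\sigma^2f}{\mu^2T(N-f)}$ for coordinators that ignore agents' identities, over at most $2^f$ rounds. CE attains the sum of these terms up to a constant factor, provided $f/(N-f)\le1/(128\rho)$ and $\alpha T\le1/(\rho\mu)$. Here $\rho\le L/\mu$ measures the dissimilarity of the gradients. These bounds correct the stochastic guarantees in the preprint that introduced CE. We also give a noiseless example in which local steps reduce the number of faults tolerated by CE from $\Omega(\sqrt N)$ to zero.

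**Index Terms:** Federated optimization, Byzantine fault-tolerance, local SGD, lower bounds.

## I. Introduction

Suppose that $N$ agents communicate with a trusted coordinator. Agent $i$ has a cost $q^i(x)=\mathbb E[Q^i(x;X^i)]$ on $\mathbb R^d$ and can sample the gradients $\nabla Q^i(x;X^i)$. An unknown set of $f$ agents, with $1\le f<N/2$, is Byzantine and may send arbitrary messages. The remaining agents form the set $\mathcal H$.

**Definition 1 (Exact fault-tolerance).** An algorithm is exactly fault-tolerant if, whatever the Byzantine agents do, its estimates converge to a minimizer $x^\star$ of
$$q(x)=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}q^i(x).$$

This goal requires the following property [2].

**Definition 2 ($2f$-redundancy).** The non-faulty costs are $2f$-redundant if every sum of at least $N-2f$ of them has the same minimizers as $q$.

In federated local SGD, the coordinator broadcasts an estimate, each agent runs $T$ stochastic gradient steps of size $\alpha$ from it, and the coordinator combines the results. Gupta, Doan and Vaidya [1] combine them with the CE filter, which drops the $f$ results farthest from the broadcast point and averages the rest.

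Assuming $f/(N-f)\le\mu/(3L)$ and $\alpha=O(\mu/(TL^2))$, they prove exact fault-tolerance for exact gradients. For noisy gradients they state a limiting mean-square error, or *error floor*, of
$$O\Big(\frac{\sigma^2\alpha T}{\mu}+\frac{\sigma^2f}{\mu L(N-f)}\Big).\tag{1}$$
They also report that a second local step improves the accuracy of CE in experiments, although (1) only grows with $T$.

CE is a simple rule with no memory of earlier messages. A coordinator could instead probe the agents at many points, record every answer, and try to undo the effect of the local steps. We show that, in the worst case, this effect cannot be undone.

### A. Main Contributions

Write $\delta=f/(N-f)$ and $\kappa=L/\mu$. We assume convex $L$-smooth non-faulty costs, a $\mu$-strongly convex average, $2f$-redundancy, and a constant step size $\alpha\le1/L$.

- **Deterministic case.** Suppose each non-faulty gradient has norm at most $\Gamma\|\nabla q\|$. With $T=1$, CE tolerates $\delta\le1/(4\Gamma)$. We construct quadratic costs for which CE fails at $\delta\ge8/\Gamma^2$ once $\alpha LT\ge\Gamma/2$. This loss is the worst possible up to a constant: CE tolerates $\delta\le1/(128\Gamma^2)$ for every $T$.

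- **Stochastic case.** Define
$$\mathcal E_1=\frac{\sigma^2\delta}{\mu^2T},\qquad \mathcal E_2=\frac{\sigma^2\alpha}{\mu}\min\{1,\alpha LT\}.\tag{2}$$
For $T\ge2$ and $\kappa\ge128$, every deterministic coordinator has worst-case error $\Omega(\mathcal E_2)$, for any number of agents and rounds. A coordinator that ignores identities also has worst-case error $\Omega(\mathcal E_1)$ during the first $2^f$ rounds. Conversely, CE converges linearly to error $O(\mathcal E_1+\mathcal E_2)$ if $\delta\le1/(128\rho)$ and $\alpha T\le1/(\rho\mu)$, where $\rho\le\kappa$ is defined in (3).

Thus the first term of (1) can be reduced by a factor of at least $T$, while the second term is too small to hold in general. Section III gives the precise statements.

### B. Related Work

The analysis of CE was extended to Polyak–Łojasiewicz costs in [3]. Dutta and Doan [4] address the error floor by giving the agents memory and decreasing step sizes, which places their method outside our model.

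Allouah et al. [5] analyse robust aggregation with local steps for nonconvex costs and $\alpha\le1/(16LT)$. Their bound on the squared gradient norm already contains a Byzantine term of order $\delta\sigma^2/T$. It also contains a term of order $\alpha^2L^2T\sigma^2$. After division by $\mu^2$ to obtain a squared distance, this term is $\kappa\mathcal E_2$. For convex, redundant costs, our upper bound removes this factor $\kappa$ and the restriction $\alpha T=O(1/L)$.

Karimireddy, He and Jaggi [6] proved the lower bound $\Omega(\mathcal E_1)$ for $T=1$. Our Theorem 4 is their argument applied to $T$ steps.

The closest precursors of our main lower bound are Woodworth et al. [7] and Glasgow, Yuan and Ma [8]. They show that noise and a change of curvature bias local SGD with *plain averaging*, and we borrow their use of piecewise quadratic costs. Their bounds leave open whether another coordinator could correct the bias. Indeed, under further regularity, extrapolation between two step sizes reduces it [9]. The algorithm-independent bounds of [10] allow arbitrary local procedures and vanish as the number of rounds grows. We know of no earlier non-vanishing bound for arbitrary coordinators when all non-faulty agents have the same data distribution. Fitting the hard instance to a given deterministic method follows the resisting-oracle idea [11].

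Our dissimilarity conditions are the strong growth conditions of [12], [13]. A breakdown point of order $1/\rho$ appears, in a broader heterogeneity model, in [14]. Our upper bound uses two known ideas. Qin, Etesami and Uribe [15] count the spread of the local iterates as progress, which permits step sizes independent of $T$. Davis and Drusvyatskiy [16] use the Moreau envelope as a potential.

## II. Local SGD and the Coordinator Model

Fix $\alpha>0$, an integer $T\ge1$ and an initial point $\bar x_0$.

> **Algorithm 1: Local SGD with the CE filter [1].** For $k=0,1,\dots$:
>
> 1. Each non-faulty agent $i$ sets $x^i_{k,0}=\bar x_k$, computes
> $$x^i_{k,t+1}=x^i_{k,t}-\alpha\nabla Q^i(x^i_{k,t};X^i_{k,t}),\qquad 0\le t<T,$$
> and sends $x^i_{k,T}$. Each Byzantine agent sends any vector.
> 2. The coordinator discards the $f$ received vectors farthest from $\bar x_k$, breaking ties lexicographically. The average of the other $N-f$ vectors is $\bar x_{k+1}$.

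Our lower bounds keep Step 1 and replace Step 2. A *coordinator* is any deterministic rule that computes $\bar x_{k+1}$ from all messages received so far. It knows all problem parameters and has unlimited memory and computing power. It is *anonymous* if it depends only on the multiset of messages in each round; this is called permutation invariance in [6]. CE is anonymous, as are medians and trimmed means, with or without momentum at the coordinator.

## III. Main Results

We assume $2f$-redundancy and the next two conditions throughout. Proofs are in the appendix.

**Assumption 1 (Convexity and smoothness).** For each $i\in\mathcal H$, the cost $q^i$ is convex and $\nabla q^i$ is $L$-Lipschitz.

**Assumption 2 (Strong convexity).** The average cost $q$ is $\mu$-strongly convex.

Put $h=N-f$ and $K=1/(\alpha T\mu)$, and write $\operatorname{avg}$ for the average over $i\in\mathcal H$. Let $\rho\in[1,\kappa]$ be any number such that
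$$\operatorname{avg}\|\nabla q^i(x)\|^2\le\rho\|\nabla q(x)\|^2\qquad\text{for all }x.\tag{3}$$

**Remark 1.** The choice $\rho=\kappa$ is always valid. Redundancy applied to $\mathcal H\setminus\{i\}$ gives $\nabla q^i(x^\star)=0$. Co-coercivity and strong convexity then give
$$\operatorname{avg}\|\nabla q^i(x)\|^2\le L\langle\nabla q(x),x-x^\star\rangle\le\kappa\|\nabla q(x)\|^2.$$
For identical costs one may take $\rho=1$.

### A. Deterministic Settings

Here the agents use exact gradients. We first give a guarantee in which the step size need not shrink with $T$.

**Theorem 1.** *If $\alpha\le1/L$ and $\delta\le1/(128\rho)$, then for every $T\ge1$ Algorithm 1 satisfies*
$$\|\bar x_k-x^\star\|^2\le\kappa\Big(1-\frac1{10\rho+5K}\Big)^k\|\bar x_0-x^\star\|^2.$$

**Remark 2.** With $\alpha=1/L$, reducing the squared error by a factor $\epsilon$ takes $O((\rho+\kappa/T)\log(\kappa/\epsilon))$ rounds. The guarantee in [1] is $O(\kappa^2\log(1/\epsilon))$ rounds. On the other hand, we use convexity of the individual costs, and for $\rho=\kappa$ our condition on $\delta$ is stricter than theirs by a constant factor.

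Local steps can nevertheless cost fault-tolerance. Consider the condition
$$\max_{i\in\mathcal H}\|\nabla q^i(x)\|\le\Gamma\|\nabla q(x)\|\qquad\text{for all }x.\tag{4}$$

**Theorem 2.** *Let $\alpha\le1/L$.*

*(a) Under (4), Algorithm 1 converges linearly to $x^\star$ if $T=1$ and $\delta\le1/(4\Gamma)$. It does so for every $T$ if $\delta\le1/(128\Gamma^2)$.*

*(b) Let $\Gamma$ be a positive multiple of $4$, and let $h$ be a multiple of $\Gamma^2/8+1$. There are $h$ quadratic costs on $\mathbb R^2$ that satisfy (4) and Assumptions 1 and 2, and are $2f$-redundant whenever $\delta<1/3$, with the following property. If*
$$\frac{8}{\Gamma^2+8}\le\delta<\frac13\qquad\text{and}\qquad\alpha LT\ge\frac\Gamma2,$$
*then for some $\bar x_0\ne x^\star$ the Byzantine agents can force $\bar x_k=\bar x_0$ for all $k$.*

**Remark 3.** Take $h=\Gamma^2/8+1$. On the same costs and with the same step size, CE tolerates $\Omega(\sqrt N)$ faults when $T=1$, and fails against one fault when $T$ is large. In this example $\kappa\le3\Gamma^2/8$, so the constant $1/128$ in Theorem 1 cannot be raised to $3$.

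### B. Stochastic Settings

**Assumption 3.** All samples are independent, and each agent's samples are identically distributed. For some $\sigma>0$, all $i\in\mathcal H$ and all $x$,
$$\mathbb E\nabla Q^i(x;X^i)=\nabla q^i(x),\qquad\mathbb E\|\nabla Q^i(x;X^i)-\nabla q^i(x)\|^2\le\sigma^2.$$

An instance is *homogeneous* if all non-faulty agents have the same loss $Q$ and the same sample distribution. Such an instance is $2f$-redundant and satisfies (3) with $\rho=1$.

#### 1) Lower bounds

**Theorem 3.** *Let $T\ge2$, $\alpha\le1/L$ and $\kappa\ge128$. For every deterministic coordinator and every $k$, there is a homogeneous instance on $\mathbb R^2$ satisfying Assumptions 1–3 on which*
$$\mathbb E\|\bar x_k-x^\star\|^2\ge2^{-22}\,\frac{\sigma^2\alpha}{\mu}\min\{1,\alpha LT\}.$$
*This holds even if the Byzantine agents only echo the broadcast point and the coordinator knows who they are.*

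**Remark 4.** The proof builds two costs with different minimizers whose $T$-step outputs have exactly the same distribution at every point the coordinator broadcasts. The noise occasionally throws the iterate into a region of high curvature, which pushes it back. A long, early throw and a shorter, late throw end at the same place. Because the noise is unbiased, the two require different compensating drifts on the remaining paths. We tune this difference to cancel the difference between the two costs.

The condition $T\ge2$ is necessary. When $T=1$, each non-faulty reply reveals an unbiased gradient, and a coordinator that knows $\mathcal H$ can run SGD with its own decreasing steps.

**Remark 5.** The hard instance depends on the coordinator and on $k$. Its sample losses $Q(\cdot\,;X)$ are continuously differentiable, but they need not be convex or $L$-smooth. As in [1], only their mean is constrained. The proof also covers coordinators that use a bounded number of random bits.

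**Theorem 4.** *For every $\alpha$ and $T$, every anonymous coordinator and every $k\le2^f$, there are a homogeneous quadratic instance on $\mathbb R$ satisfying Assumptions 1–3 and a Byzantine strategy such that*
$$\mathbb E|\bar x_k-x^\star|^2\ge\frac{\sigma^2\delta}{48\mu^2T}.$$

**Remark 6.** Theorems 3 and 4 of the August 2021 preprint [1] cannot hold as stated. Their Byzantine term is at most $54\sigma^2\delta/(\mu L)$. For $\delta=10^{-4}/T$ and $L=\mu/(3\delta)$, this equals $0.0162\,\mathcal E_1<\mathcal E_1/48$. Their other terms become negligible when $\alpha$ is small and $k$ is large. Taking $f\ge\log_2k$ with $\delta$ fixed then contradicts Theorem 4 above. Their proofs take expectations as though the agents selected by the filter were independent of the noise. We have not examined the journal version.

#### 2) A matching upper bound

**Theorem 5.** *Suppose Assumption 3 holds, $\alpha\le1/L$ and $\delta\le1/(128\rho)$. For every $T\ge1$, Algorithm 1 satisfies*
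$$\mathbb E\|\bar x_k-x^\star\|^2\le\kappa\Big(1-\frac1{10\rho+5K}\Big)^k\|\bar x_0-x^\star\|^2+640\,\mathcal E_1+16\,\mathcal E_2+80\rho\alpha^2T\sigma^2.$$
*If $\alpha T\le1/(\rho\mu)$, the last term is at most $80\,\mathcal E_2$.*

**Corollary 1.** *Let $\kappa\ge128$, $T\ge2$, $\alpha\le\min\{1/L,\,1/(\rho\mu T)\}$ and $\delta\le1/(128\rho)$. Put $\mathcal E=\mathcal E_1+\mathcal E_2$, and suppose that $R_0^2\ge\mathcal E$ and*
$$(10\rho+5K)\ln(\kappa R_0^2/\mathcal E)\le k\le2^f.$$
*Consider the worst-case value of $\mathbb E\|\bar x_k-x^\star\|^2$ over Byzantine strategies and over $2f$-redundant instances satisfying Assumptions 1–3, (3) and $\|\bar x_0-x^\star\|\le R_0$. This value is at least $2^{-23}\mathcal E$ for every deterministic anonymous coordinator, and at most $641\,\mathcal E$ for CE.*

**Remark 7.** When $\mathcal E_2\ge\mathcal E_1$, the lower bound needs neither anonymity nor $k\le2^f$. The step sizes allowed in Corollary 1 include all those allowed in [1], since $\rho\le\kappa$. We do not claim that Theorem 5 is tight for $\alpha T>1/(\rho\mu)$. In that range, further local steps improve the rate in Theorem 5 by at most a constant factor.

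## Summary

For $\kappa\ge128$, two local SGD steps of constant size can already hide the minimizer from any deterministic coordinator. Together with the error caused by Byzantine agents, this gives the floor $\mathcal E_1+\mathcal E_2$ of (2). Under the conditions of Corollary 1, CE attains this floor, so no deterministic anonymous coordinator improves on it by more than a constant factor. With exact gradients, local steps can reduce the fault ratio tolerated by CE under (4) from order $1/\Gamma$ to order $1/\Gamma^2$, and no further. We leave open whether Theorem 3 holds when every sample loss is convex and smooth.

## Appendix: Proofs

We first record a property of CE, also used in [1]. In one round, let $x$ be the broadcast point, $y_i$ the non-faulty outputs, $\bar y$ their average and $x^+$ the new estimate. Let $\mathcal D$ be the set of discarded non-faulty agents. Exactly $|\mathcal D|\le f$ Byzantine vectors are kept, and each is at least as close to $x$ as every discarded vector. Hence
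$$\|x^+-\bar y\|\le\frac2h\sum_{i\in\mathcal D}\|y_i-x\|.\tag{5}$$
This holds for every realization of the noise.

### A. Proof of Theorems 1 and 5

The argument allows $\sigma=0$, which gives Theorem 1. Normalize $q(x^\star)=0$, and put $\tau=\alpha T$ and $s^2=\alpha^2T\sigma^2$. Let $r$ be the point of the nonempty interval $[4\rho,\,1/(32\delta)]$ closest to $K$, and put $\lambda=r\tau$. Our potential is the Moreau envelope
$$\Phi(p)=\min_z\Big\{q(z)+\frac{\|p-z\|^2}{2\lambda}\Big\}.$$
The minimizing point $z(p)$ satisfies $p-z(p)=\lambda\nabla q(z(p))=\lambda\nabla\Phi(p)$. The envelope has minimum $0$ at $x^\star$. It is strongly convex with constant $\mu'=\mu/(1+\lambda\mu)$, and smooth with constant $L/(1+\lambda L)\le\kappa\mu'$. Therefore
$$\frac{\mu'}2\|p-x^\star\|^2\le\Phi(p)\le\frac{\kappa\mu'}2\|p-x^\star\|^2,\qquad\|\nabla\Phi(p)\|^2\ge2\mu'\Phi(p).\tag{6}$$
Note that $\tau\mu'=1/(r+K)$.

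**Lemma 1.** *For any point $p$ and any points $w_i$, $i\in\mathcal H$,*
$$\operatorname{avg}q^i(w_i)\ge\Phi(p)-\frac{\rho}{2\lambda}\operatorname{avg}\|w_i-p\|^2.$$

*Proof.* Let $z=z(p)$, $u=p-z$ and $g_i=\nabla q^i(z)$. Then $\operatorname{avg}g_i=u/\lambda$, and (3) gives $\operatorname{avg}\|g_i\|^2\le\rho\|u\|^2/\lambda^2$. By convexity,
$$\operatorname{avg}q^i(w_i)\ge q(z)+\frac{\|u\|^2}\lambda+\operatorname{avg}\langle g_i,w_i-p\rangle.$$
Now use $\langle g_i,w_i-p\rangle\ge-\frac\lambda{2\rho}\|g_i\|^2-\frac\rho{2\lambda}\|w_i-p\|^2$ and $\Phi(p)=q(z)+\|u\|^2/(2\lambda)$. ∎

Fix a round, and condition all expectations on the history before it. Put $z=z(x)$ and
$$U=\|x-z\|,\qquad W=\|x^+-z\|,\qquad R^2=\operatorname{avg}\|y_i-x^+\|^2.$$
Write the local steps as $x^i_{t+1}=M_i(x^i_t)-\alpha\xi^i_t$, where $M_i(w)=w-\alpha\nabla q^i(w)$. Powers of $M_i$ denote iteration. Let
$$\nu=\alpha^2\operatorname{avg}\sum_{t<T}\mathbb E\|\xi^i_t\|^2\le s^2.$$

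*Step 1: the local steps.* Since $q^i$ is convex and $\alpha\le1/L$, the map $M_i$ is nonexpansive and $q^i(M_i(w))\le q^i(w)-\frac\alpha2\|\nabla q^i(w)\|^2$. Combining the latter with convexity gives
$$\|M_i(w)-z\|^2\le\|w-z\|^2-2\alpha\big(q^i(M_i(w))-q^i(z)\big).\tag{7}$$
Nonexpansiveness and unbiasedness give, by induction on $j$,
$$\mathbb E\|x^i_j-M_i^{j-t}(x^i_t)\|^2\le(j-t)\alpha^2\sigma^2\le s^2,\qquad t\le j\le T.\tag{8}$$

For $t<T$, let $w^i_t=M_i^{T-t}(x^i_t)$. This is the output the agent would produce if the noise stopped at time $t$. We have $q^i(M_i(x^i_t))\ge q^i(w^i_t)$, so summing (7) yields
$$\mathbb E\operatorname{avg}\|y_i-z\|^2\le U^2+2\tau q(z)+\nu-2\alpha\sum_{t<T}\mathbb E\operatorname{avg}q^i(w^i_t).$$
Apply Lemma 1 with $p=x^+$ for each realization. By (8), $\mathbb E\operatorname{avg}\|w^i_t-x^+\|^2\le2\mathbb ER^2+2s^2$. Thus
$$\mathbb E\big[\operatorname{avg}\|y_i-z\|^2+2\tau\Phi(x^+)\big]\le U^2+2\tau q(z)+\nu+\frac{2\rho}r(\mathbb ER^2+s^2).\tag{9}$$

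*Step 2: the filter.* Expanding around $x^+$ gives
$$\operatorname{avg}\|y_i-z\|^2\ge R^2+W^2-2W\|x^+-\bar y\|.$$
Since $\|y_i-x\|\le\|y_i-x^+\|+W+U$, inequality (5) and Cauchy–Schwarz give
$$\|x^+-\bar y\|\le2\delta(U+W)+2\sqrt\delta R.$$
By Young's inequality and $\delta\le1/(32r)$,
$$2W\|x^+-\bar y\|\le2\delta U^2+6\delta W^2+\frac{W^2}{4r}+16\delta rR^2\le\frac{U^2+7W^2}{16r}+16\delta rR^2.$$
Put $\eta=16\delta r+2\rho/r$, so that $\eta\le1$. Substituting in (9),
$$\mathbb E\Big[\Big(1-\frac7{16r}\Big)W^2+2\tau\Phi(x^+)\Big]\le\Big(1+\frac1{16r}\Big)U^2+2\tau q(z)+Z,\tag{10}$$
where $Z=\nu+\frac{2\rho}rs^2-(1-\eta)\mathbb ER^2$.

*Step 3: the noise term.* We claim that
$$\mathbb ER^2\ge\nu-\gamma s^2,\qquad\gamma=\min\{1,\,2\tau L+1/h\}.\tag{11}$$
For $\gamma=1$ this follows from $\nu\le s^2$. Otherwise, write
$$y_i=M_i^T(x)-n_i+\zeta_i,\qquad n_i=\alpha\sum_{t<T}\xi^i_t,\qquad\zeta_i=\alpha\sum_{t<T}\big(\nabla q^i(M_i^t(x))-\nabla q^i(x^i_t)\big).$$
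By (8), $\mathbb E\|\zeta_i\|^2\le(\tau Ls)^2$.

Consider the seminorm $S(v)=(\mathbb E\operatorname{avg}\|v_i-\bar v\|^2)^{1/2}$ on random tuples $(v_i)_{i\in\mathcal H}$ with average $\bar v$. The $n_i$ are independent and centred, so $S(n)^2=\nu(1-1/h)\le s^2$. Adding a deterministic tuple to a centred one cannot decrease $S$. Hence $S(y)\ge S(n)-\tau Ls$, and
$$\mathbb ER^2\ge S(y)^2\ge S(n)^2-2\tau Ls\,S(n)\ge\nu-s^2/h-2\tau Ls^2.$$
This proves (11). It follows that $Z\le\omega s^2$, where
$$\omega=16\delta r+4\rho/r+\gamma\le5/2.$$

*Step 4: the recursion.* In (10), use $W^2\ge2\lambda(\Phi(x^+)-q(z))$ and $q(z)=\Phi(x)-U^2/(2\lambda)$. With $\Lambda=\lambda+9\tau/16\le5\lambda/4$, we obtain
$$2\Lambda\,\mathbb E\Phi(x^+)\le2\Lambda\Phi(x)-\frac{U^2}{2r}+\omega s^2.$$
By (6), $U^2/(2r)\ge\lambda\Phi(x)/(r+K)$. Iterating, and using (6) again,
$$\mathbb E\|\bar x_k-x^\star\|^2\le\kappa\Big(1-\frac2{5(r+K)}\Big)^k\|\bar x_0-x^\star\|^2+Cs^2,\qquad C=\frac{2\omega(r+K)^2}r.$$
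The stated rate follows from $r+K\le4\rho+2K$. We bound $C$ in three cases.

- If $r=4\rho>K$, then $C\le20r=80\rho$.
- If $r=1/(32\delta)<K$, then $C\le20K^2/r=640\delta K^2$.
- If $r=K$, then $C=128\delta K^2+32\rho+8\gamma K$. Here $K\ge4$, $1/h\le\delta$ and $\tau LK=\kappa$, so $\gamma K\le2\min\{K,\kappa\}+\delta K^2/4$.

In every case $C\le640\delta K^2+16\min\{K,\kappa\}+80\rho$. The bound follows because $s^2\delta K^2=\mathcal E_1$ and $s^2\min\{K,\kappa\}=\mathcal E_2$. Finally, $\alpha T\le1/(\rho\mu)$ implies $\rho\le\min\{K,\kappa\}$, which gives the last claim of Theorem 5. ∎

### B. Proof of Theorem 2

(a) For $T=1$, inequalities (4) and (5) give $x^+=x-\alpha(\nabla q(x)+e)$ with
$$\|e\|\le2\delta\Gamma\|\nabla q(x)\|\le\tfrac12\|\nabla q(x)\|.$$
By smoothness,
$$q(x^+)\le q(x)-\frac\alpha2\|\nabla q(x)\|^2+\frac\alpha2\|e\|^2\le q(x)-\frac{3\alpha}8\|\nabla q(x)\|^2.$$
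Strong convexity now gives linear convergence. For general $T$, apply Theorem 1 with $\rho=\min\{\Gamma^2,\kappa\}$.

(b) Rescale so that $L=1$. Write $\Gamma=4n$, $h=j(2n^2+1)$ and $\varepsilon=1/(2n)$, and let $a_\pm=(\varepsilon,\pm\sqrt{1-\varepsilon^2})$. Assign the cost $\frac12\langle a_+,x\rangle^2$ to $jn^2$ agents, and $\frac12\langle a_-,x\rangle^2$ to another $jn^2$ agents. The last $j$ agents have the cost $\frac\varepsilon2\|x\|^2$.

If $\delta<1/3$, then $f<jn^2$. Removing at most $f$ agents leaves at least one agent of each of the first two types. The costs are therefore $2f$-redundant, with $x^\star=0$.

The Hessian $H$ of $q$ is diagonal and satisfies $H\succeq\frac23\operatorname{diag}(\varepsilon^2,1-\varepsilon^2)$. Hence $\kappa\le3/(2\varepsilon^2)=3\Gamma^2/8$, and
$$\|H^{-1}a_\pm\|\le\frac{3}{2\varepsilon\sqrt{1-\varepsilon^2}}\le\frac2\varepsilon=\Gamma,\qquad\varepsilon\|H^{-1}\|\le\Gamma.$$
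These inequalities give (4).

Now broadcast $e_1=(1,0)$, and put $\varphi=1-(1-\alpha)^T\le1$. Agents of the first two types move by $-\varphi\varepsilon a_\pm$. These displacements have norm at most $1/2$, and their sum is $-(j\varphi/2)e_1$. Since $\alpha T\varepsilon\ge1$, each of the last $j$ agents moves a distance
$$1-(1-\alpha\varepsilon)^T\ge1-e^{-1}>1/2.$$

The lower bound on $\delta$ says that $f\ge j$. Let $j$ Byzantine agents send $(1+\varphi/2)e_1$, and let the others send a very distant point. CE discards the distant points and the last $j$ non-faulty agents. The remaining displacements sum to zero, so the next estimate is again $e_1$. ∎

### C. Proof of Theorem 3

We first construct two scalar costs, with noise that may depend on the local time, whose outputs have the same law. We then use a second coordinate to generate this noise from i.i.d. samples of a fixed loss.

*Step 1: the two costs.* Put
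$$n=\min\Big\{\Big\lfloor\frac T2\Big\rfloor,\Big\lfloor\frac1{\alpha L}\Big\rfloor\Big\}\ge1,\qquad\ell=\frac L{16},\qquad D^2=2^{-15}\kappa n\alpha^2\sigma^2.$$
The integer $n$ lies between $\frac13\min\{T,1/(\alpha L)\}$ and $\min\{T,1/(\alpha L)\}$, so
$$2^{-15}\mathcal E_2/3\le D^2\le\mathcal E_2.\tag{12}$$
Let $\chi(x)=(D-|x|)_+$. Define two costs on $\mathbb R$ by their derivatives
$$g_A(x)=2\mu x-\ell\,(-x-2D)_+,\qquad g_B(x)=g_A(x)-\mu\chi(x).$$
Both functions are continuous and piecewise linear. Since $\kappa\ge128$, their slopes lie in $[\mu,\,5L/64]$. Their zeros are $0$ and $D/3$, respectively. The maps $M_A(x)=x-\alpha g_A(x)$ and $M_B(x)=x-\alpha g_B(x)$ are increasing and $1$-Lipschitz, and they agree outside $(-D,D)$.

For $M\in\{M_A,M_B\}$, call a process $(x_t)$ *admissible for $M$* if it has finitely many paths and, given the past, $x_t$ has mean $M(x_{t-1})$ and variance at most $\alpha^2\sigma^2/2$.

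*Step 2: matching the output laws.*

**Lemma 2.** *Let $2n\le m<4n$. From every $x_0\in\mathbb R$ there are a process admissible for $M_A$ and a process admissible for $M_B$ with the same law at time $m$.*

*Proof.* We have $\alpha Lm<4$. With $a=1-2\alpha\mu$, this gives $a^m\ge1-8/\kappa\ge1/2$.

Suppose first that $|x_0|>2D$. By monotonicity, $|M_A^t(x_0)|\ge2Da^t\ge D$ for $t\le m$. The two noiseless paths therefore coincide, and we use them.

Now let $|x_0|\le2D$. Define a reference path by $J_0=-6D$ and $J_t=M_A(J_{t-1})$. Since $(1-5\alpha L/64)^m\ge11/16$,
$$-6D\le J_t\le-4D\qquad\text{for }t\le m.$$
In particular, this is also a noiseless path of $M_B$.

Call steps $1,\dots,n$ *active for $A$*, and steps $m-n+1,\dots,m$ *active for $B$*. Fix a parameter $\pi\in[0,\pi_1]$, where $\pi_1=64/(\kappa n)$. Note that $(1+\pi)^n\le e^{1/2}<2$.

At an inactive step, the process moves from $x$ to $M(x)$. At an active step $t$, it moves from $x$ to
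$$\begin{cases}J_t&\text{with probability }\pi/(1+\pi),\\[2pt] M(x)+\pi\,(M(x)-J_t)&\text{with probability }1/(1+\pi).\end{cases}$$
This step has mean $M(x)$ and variance $\pi(M(x)-J_t)^2$. Once the process has jumped to the reference path, it stays there.

Let $x_t$ denote the path that never jumps, and put $d_t=x_t-J_t$. By induction $x_t\ge-2D$, so $d_t>0$. Since $M$ is $1$-Lipschitz, $d_t\le(1+\pi)^nd_0\le16D$. Each variance is thus at most $256\pi_1D^2=\alpha^2\sigma^2/2$, and both processes are admissible.

Each process ends at $J_m+d_m$ with probability $(1+\pi)^{-n}$, and at $J_m$ otherwise. It remains to choose one value of $\pi$ for which $d^A_m=d^B_m$.

Put $F_t=\alpha\ell(-J_{t-1}-2D)$, so that $F_t\ge2\alpha\ell D$. Put $\chi_t=0$ for $A$, and $\chi_t=\chi(x^B_{t-1})\in[0,D]$ for $B$. Then
$$d_t=(1+\pi)^{\mathbf 1\{t\text{ active}\}}\big(a\,d_{t-1}-F_t+\alpha\mu\chi_t\big).$$
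Let $n_t$ be the number of active steps among $t,\dots,m$. Solving the two recursions gives
$$d^A_m-d^B_m=\sum_{t=1}^ma^{m-t}\Big[\big((1+\pi)^{n^B_t}-(1+\pi)^{n^A_t}\big)F_t-(1+\pi)^{n^B_t}\alpha\mu\chi(x^B_{t-1})\Big].\tag{13}$$
This expression is continuous in $\pi$, and it is nonpositive at $\pi=0$.

We have $n^B_t\ge n^A_t$, and hence $(1+\pi)^{n^B_t}-(1+\pi)^{n^A_t}\ge\pi(n^B_t-n^A_t)$. Moreover,
$$\sum_{t=1}^m(n^B_t-n^A_t)=n(m-n)\ge nm/2.$$
At $\pi=\pi_1$, expression (13) is therefore at least
$$\frac12\cdot\pi_1\cdot\frac{nm}2\cdot2\alpha\ell D-2m\alpha\mu D=m\alpha D\Big(\frac{\pi_1n\ell}2-2\mu\Big)=0.$$
The intermediate value theorem provides the required $\pi$. ∎

Since $T\ge2n$, the $T$ local steps can be split into blocks with lengths in $[2n,4n)$. Apply Lemma 2 block by block. From each starting point, we obtain two admissible processes with the same law at time $T$.

For each starting point, replace the transition at time $t$ by the conditional law of $x_t$ given $x_{t-1}$ alone. This preserves admissibility and the law of each $x_t$. We may therefore assume that each transition depends only on the starting point, the time and the current point.

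*Step 3: recording the time in a second coordinate.* For $g\in\{g_A,g_B\}$, define
$$q(x,c)=\int_0^xg(u)\,du+\frac\mu2c^2.$$
This cost is $\mu$-strongly convex and $L$-smooth. Put $\beta=1-\alpha\mu\in(0,1)$.

Given a starting point $p=(x_0,c_0)$ and a number $\theta_p\in(0,\alpha\sigma/2)$, let the first coordinate follow Step 2. Independently, draw one fair sign and let
$$c_t=\beta^tc_0\pm\beta^{t-1}\theta_p,\qquad1\le t\le T-1.\tag{14}$$
At the last step, move to one of the two points $\beta^Tc_0\pm\alpha\sigma/2$, with probabilities chosen so that the conditional mean is $\beta c_{T-1}$.

Every step of this coordinate has conditional mean $\beta c_{t-1}$ and variance at most $\alpha^2\sigma^2/4$. By symmetry, the two final values are equally likely. Consequently the law $\Pi_p$ of $(x_T,c_T)$ has finite support, does not depend on $\theta_p$, and is the same for $A$ and $B$.

Suppose that the non-faulty agents answer each broadcast $p$ with independent draws from $\Pi_p$, and that the Byzantine agents echo $p$. Let $\mathcal X$ be the set of points that the coordinator can then broadcast in its first $k$ rounds. This set is finite. It depends neither on the choice of $A$ or $B$ nor on the numbers $\theta_p$.

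Choose $(\theta_p)_{p\in\mathcal X}$ so that the values (14), over all $p$, $t$ and signs, differ from one another and from the second coordinates of the points of $\mathcal X$. Because $0<\beta<1$, each forbidden equality is a nontrivial affine equation in these numbers. There are finitely many such equations, so a valid choice exists.

*Step 4: a fixed loss with i.i.d. samples.* Fix $A$ or $B$. Let $\mathcal V$ be the finite set of points visited at times $0,\dots,T-1$ by the processes started in $\mathcal X$. By Step 3, each $v\in\mathcal V$ determines its starting point, its time and, after time $0$, its sign. It therefore determines the law of the next iterate.

With $X$ uniform on $[0,1]$, we can write that iterate as $v-\alpha(\nabla q(v)+\xi_v(X))$, where $\mathbb E\xi_v(X)=0$ and $\mathbb E\|\xi_v(X)\|^2\le\sigma^2$. Choose $r_0>0$ so that the balls of radius $r_0$ around the points of $\mathcal V$ are disjoint, and define
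$$Q(w;X)=q(w)+\sum_{v\in\mathcal V}\langle\xi_v(X),w-v\rangle\Big(1-\frac{\|w-v\|^2}{r_0^2}\Big)_+^2.$$
This function is continuously differentiable in $w$ and has mean $q$.

Let $u=\|w-v\|/r_0\le1$. The gradient of the term indexed by $v$ is a deterministic symmetric matrix applied to $\xi_v(X)$. The eigenvalues of this matrix are $(1-u^2)^2$ and $(1-u^2)(1-5u^2)$, both in $[-1,1]$. Hence Assumption 3 holds at every $w$. At $w=v$ the matrix is the identity. Local SGD on $Q$ from any $p\in\mathcal X$ therefore has output law $\Pi_p$.

The coordinator's entire view now has the same law in the two instances, and so does $\bar x_k$. The two minimizers are $D/3$ apart. In one of the instances, therefore,
$$\mathbb E\|\bar x_k-x^\star\|^2\ge\frac{D^2}{36}\ge2^{-22}\mathcal E_2,$$
where the last inequality uses (12). ∎

### D. Proof of Theorem 4

We adapt the rare-sample argument of [6]. Put $p=\delta/(6T)$ and $\Delta=\sigma\sqrt p/\mu$.

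In instance $A$, the loss is $\frac\mu2x^2$, with no noise. In instance $B$, it is $\frac\mu2(x-\Delta X/p)^2$ with $X\sim\operatorname{Bernoulli}(p)$. The gradient variance in $B$ is at most $\mu^2\Delta^2/p=\sigma^2$. The minimizers are $0$ and $\Delta$.

Given the broadcast point $x$, every non-faulty agent in $A$ returns $y_0=(1-\alpha\mu)^Tx$. In $B$, call a non-faulty agent *affected* if at least one of its $T$ samples equals $1$. Unaffected agents return $y_0$. Agents are affected independently, each with probability at most $f/(6h)$. More than $f$ are affected in a given round with probability at most
$$\binom h{f+1}\Big(\frac f{6h}\Big)^{f+1}\le(e/6)^{f+1}\le2^{-f-1}.$$

In $B$, the Byzantine agents send $y_0$. In $A$, they simulate the $h$ non-faulty agents of $B$. If at most $f$ simulated agents are affected, they send those agents' outputs and fill their remaining messages with $y_0$. Otherwise they all send $y_0$.

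Couple the simulation with the real samples in $B$. Since $k\le2^f$, with probability at least $1/2$ the two executions produce the same multiset of messages in all $k$ rounds. On that event they have the same $\bar x_k$. The two mean-square errors thus sum to at least $\Delta^2/4$, and one of them is at least $\Delta^2/8=\mathcal E_1/48$. ∎

### E. Proof of Corollary 1

Translate the constructions for Theorems 3 and 4 so that their origin is $\bar x_0$. By (12) and $\Delta^2=\mathcal E_1/6$, their minimizers lie within distance $R_0$ of $\bar x_0$. The instances are homogeneous, so they satisfy (3). The worst-case error is therefore at least
$$\max\{\mathcal E_1/48,\;2^{-22}\mathcal E_2\}\ge2^{-23}\mathcal E.$$

For CE, the lower bound on $k$ makes the first term in Theorem 5 at most $\mathcal E$. The remaining terms sum to at most $640\,\mathcal E_1+96\,\mathcal E_2\le640\,\mathcal E$. ∎
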